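# ON THE STRUCTURE AND COMPLEXITY OF GLOBAL SOLUTIONS IN PARAMETRIC AND TWO-LEVEL QUADRATIC OPTIMIZATION WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly which value functions and optimal set mappings arise from non-convex quadratic programs whose linear term and right-hand side depend affinely on a parameter, auxiliary variables being allowed. For quadratic max-min problems over polytopes, this structure survives if the inner problem has one variable. With two inner variables and coupled linear constraints, every Lipschitzian semialgebraic value function occurs, together with every nonempty-valued mapping that has a compact semialgebraic graph. For rational data, the exact decision versions of linearly constrained quadratic max-min, bilevel and pure Nash equilibrium problems are shown to be complete for the existential theory of the reals with an NP oracle.

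## 1. INTRODUCTION

The subject of this paper is the dependence of the global solutions of a non-convex quadratic program on its parameters, and the consequences of this dependence for problems in which another decision maker chooses the parameters.

Given an $m\times n$ matrix $A$ and a symmetric $n\times n$ matrix $C$, we study

$$\min_x\{f(x,p)\mid x\in M(b)\},\qquad f(x,p)=\tfrac12x^TCx+p^Tx,\quad M(b)=\{x\mid Ax\le b\}. \tag{1}$$

We write $\phi(p,b)\in R\cup\{\pm\infty\}$ for the infimum and $\psi(p,b)$ for the set of global solutions. By Frank and Wolfe (1956), $\psi(p,b)\neq\emptyset$ exactly when $\phi(p,b)$ is finite.

A *polyhedron* is always convex, and a *polytope* is a bounded polyhedron. A set is *polyhedral* if it is a finite union of polyhedra, and a multifunction is polyhedral if its graph is. The set on which a multifunction $G$ has nonempty values is $\operatorname{dom}G$. A *quadratic function* is a polynomial of degree at most two.

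For positive semidefinite $C$ the mapping $\psi$ is polyhedral, and hence locally upper Lipschitzian (Robinson, 1981). Klatte (1983) asked how much of this remains without convexity. He proved that $\psi$ is always locally upper Lipschitzian, and also that

**(K1)** $\operatorname{dom}\psi$ is a finite union of polyhedral convex cones;

**(K2)** $\phi$ is Lipschitzian on bounded convex subsets of $\operatorname{dom}\psi$.

Polyhedrality, however, is lost. In his example $x_1x_2$ is minimized over a variable rectangle, and the solution jumps when the parameter crosses a hyperbola. Lee, Tam and Yen (2005) noted that $\phi$ need not be piecewise linear-quadratic. Klatte (1983, 2025) also obtained Lipschitz results for polyhedral constraint mappings, assuming an upper semicontinuous value function.

These results give necessary conditions but do not say which functions and mappings occur. We call a function $g:R^r\to R\cup\{\pm\infty\}$ and a multifunction $G$ from $R^r$ to $R^s$ a *representable pair* if

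$$g(\mu)=\phi(p(\mu),b(\mu)),\qquad G(\mu)=\pi\,\psi(p(\mu),b(\mu))\qquad(\mu\in R^r) \tag{2}$$

for some problem (1), some affine maps $p(\cdot),b(\cdot)$ and some linear map $\pi$.

Inverse results are known on either side of this class. Every continuous piecewise affine function is a linear image of the solution of a parametric linear program (Hempel, Goulart and Lygeros, 2015). Bilevel programs with polynomial data of unrestricted degree produce all semialgebraic functions and are $\Sigma_2^p$-hard (Bolte et al., 2024). As to complexity, quadratic programming is in NP (Vavasis, 1990), and $k$-level linear programming is $\Sigma^p_{k-1}$-complete (cf. Sugishita and Carvalho, 2026). Equilibrium existence in games among linear Stackelberg leaders is $\Sigma_2^p$-hard (Carvalho et al., 2019).

Our first aim is to describe all representable pairs, without boundedness or regularity assumptions (Theorems 1 and 2). The only departure from polyhedrality is a switching along quadrics in parameter space, and any switching described by weak quadratic inequalities can be realized.

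We then add a second level of optimization, over polytopes. With one inner variable the resulting pair is still representable, after a change of sign. With the inner objective $x_1x_2$ of Klatte's example, minimized over a variable polygon, the value function can be any Lipschitzian semialgebraic function. At the same time the optimal set mapping can be any nonempty-valued mapping with compact semialgebraic graph (Theorem 3).

Finally we find the exact complexity of two-level quadratic problems with linear constraints (Theorems 4 and 5). They are hard for the existential theory of the reals, but their second real quantifier can be replaced by a Boolean one.

## 2. MAIN REPRESENTATION RESULTS

For a pair $(g,G)$ we put

$$\Omega=\{\mu\mid g(\mu)<+\infty\},\qquad D=\{\mu\mid g(\mu)\in R\}.$$

The construction below combines the disjunctive formulation of Balas (1985) with an exact quadratic penalty, an idea which goes back to Raghavachari (1969). Here a single penalty parameter has to serve for unbounded parameter sets and unbounded solution sets.

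**Theorem 1.** *The pair $(g,G)$ is representable if and only if the following conditions hold.*

*(a) $\Omega$ is a polyhedron and $\operatorname{dom}G=D$.*

*(b) There are finitely many polyhedra $P_i\subset R^r\times R^s$, whose projections $D_i\subset R^r$ have union $D$, and quadratic functions $q_i$, such that for $\mu\in D$*

$$g(\mu)=\min\{q_i(\mu)\mid \mu\in D_i\},$$
$$G(\mu)=\{z\mid(\mu,z)\in P_i\text{ for some }i\text{ with }q_i(\mu)=g(\mu)\}.$$

*(c) There is a constant $L$ such that*

$$|g(\mu)-g(\nu)|\le L(1+\|\mu\|+\|\nu\|)\,\|\mu-\nu\|\qquad(\mu,\nu\in D).$$

*The representation can always be chosen with $p(\mu)\equiv0$.*

**Proof**

*Necessity.* Condition (a) follows from the Frank–Wolfe theorem and the fact that $\operatorname{dom}M$ is a polyhedron. For a set $I$ of row indices consider the linear system

$$Cx+A_I^Tu=-p,\qquad A_Ix=b_I. \tag{3}$$

Any two solutions $(x,u)$ and $(x',u')$ satisfy

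$$f(x',p)-f(x,p)=-\tfrac12(u+u')^TA_I(x'-x)=0.$$

Whenever (3) is solvable, a generalized inverse gives a solution that is linear in $(p,b)$. The common value of $f$ is therefore a quadratic function $q_I(\mu)$.

Let $K_j$ be the cones in (K1). Define $P_{I,j}$ to be the set of $(\mu,\pi x)$ such that $(p(\mu),b(\mu))\in K_j$, $x\in M(b(\mu))$, and (3) holds with some $u\ge0$. This set is a polyhedron. Each such $x$ is feasible with value $q_I(\mu)$, and by the Kuhn–Tucker conditions every global solution appears. This gives (b).

Write $\omega=(p,b)$. Since $\phi(t\omega)=t^2\phi(\omega)$ for $t>0$, (K2) yields

$$|\phi(\omega)-\phi(\omega')|\le L'(\|\omega\|+\|\omega'\|)\,\|\omega-\omega'\| \tag{4}$$

on each $K_j$. Suppose $\omega\in K_j$ and $\omega'\in K_l$. Hoffman's (1952) error bound gives $\omega''\in K_j\cap K_l$ with $\|\omega-\omega''\|\le\gamma\|\omega-\omega'\|$, where $\gamma$ depends only on the cones. Passing through $\omega''$ extends (4) to $\operatorname{dom}\psi$, with a larger constant. Condition (c) follows.

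*Sufficiency.* If $D=\emptyset$, minimize $-x^2$ subject to constraints $0\cdot x\le b(\mu)$ that describe $\Omega$. Assume now that $D\ne\emptyset$.

Let $d(\mu)$ be the distance from $\mu$ to $D$ in the maximum norm. This function is Lipschitzian and piecewise affine, and it vanishes exactly on $D$. We form a list of polyhedra in the variables $(\mu,z,\zeta)\in R^r\times R^s\times R$, each carrying a quadratic function of $\mu$. The list consists of

- the sets $P_i\times\{0\}$, with the functions $q_i$;
- the sets $S\times\{0\}\times[0,\infty)$, with the function $L_0(1+\|\mu\|^2)$.

Here $S$ runs through finitely many polyhedra with union $\Omega$, on each of which $d$ is affine. The constant $L_0$ is so large that $L_0(1+\|\mu\|^2)>g(\mu)$ on $D$.

Split each member along the coordinate hyperplanes, so that it lies in an orthant, and discard empty members. Denote the resulting polyhedra, their projections and their functions again by $P_i,D_i,q_i$ $(i=1,\dots,N)$. For some $L_1$ we have

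$$q_i(\nu)\ge g(\mu)-L_1(1+\|\mu\|+\|\nu\|)\|\mu-\nu\|\qquad(\nu\in D_i,\ \mu\in D). \tag{5}$$

For members of the first kind this follows from $q_i(\nu)\ge g(\nu)$ and (c). For those of the second kind it follows from $q_i(\mu)>g(\mu)$.

Write $P_i=\{w\mid E_iw\le e_i\}$ and put $\hat P_i=\{(\tau,w)\mid\tau\ge0,\ E_iw\le\tau e_i\}$. The program will have one block of variables

$$x^i=(\tau_i,\mu^i,z^i,\zeta_i)\in\hat P_i$$

for each $i$. Put $y^i=(\tau_i,\mu^i)$, $\eta_i=\|y^i\|_1$ and $t_i=\|x^i\|_1$. As $\hat P_i$ lies in an orthant, $t_i$ is a linear function on it. Choose a quadratic form $Q_i$ with $Q_i(1,\mu)=q_i(\mu)$, and a linear form $\delta_i$ with $\delta_i(1,\mu)=d(\mu)$ on $D_i$. With $\Theta=\sum_{i\ne j}t_it_j$, consider

$$\min\Big\{\sum_i\big(Q_i(y^i)-\zeta_i\delta_i(y^i)\big)+\rho\,\Theta\ \Big|\ x^i\in\hat P_i,\ \sum_iy^i=(1,\mu)\Big\}, \tag{6}$$

and let $\pi x=\sum_iz^i$. This is a problem (1) with $p=0$.

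If (6) is feasible, then $\mu$ is a convex combination of points of $\Omega$ plus recession directions of $\Omega$. Hence $\mu\in\Omega$.

The feasible points with $\Theta=0$ have a single nonzero block $(1,\mu,z,\zeta)$, where $(\mu,z,\zeta)\in P_i$. Their value is $q_i(\mu)-\zeta d(\mu)$. For $\mu\in\Omega\setminus D$ these values are unbounded below. For $\mu\in D$ their minimum is $g(\mu)$, and $\pi$ maps the points attaining it onto $G(\mu)$. It therefore suffices to prove that

$$\sum_i\big(Q_i(y^i)-\zeta_i\delta_i(y^i)\big)\ge g(\mu)-c\,\Theta \tag{7}$$

for all $\mu\in D$ and all feasible $x$, and then to take $\rho>c$. Below, $c$ stands for various constants independent of $\mu$ and $x$.

Fix points $a^i\in D_i$, and put

$$\sigma_i=\sum_{j\ne i}\eta_j,\qquad \nu^i=\mu^i+(1-\tau_i)a^i.$$

Then $\nu^i\in D_i$ and $0\le1-\tau_i\le\sigma_i$. Consequently the three vectors $y^i$, $(1,\mu)$ and $(1,\nu^i)$ lie within $c\sigma_i$ of one another. Since $d(\mu)=0$,

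$$\delta_i(y^i)\le d(\nu^i)+c\sigma_i\le c\sigma_i.$$

Together with $0\le\zeta_i\le t_i$, this gives $\sum_i\zeta_i\delta_i(y^i)\le c\,\Theta$.

Now choose $i$ with $\eta_i$ maximal. The same three vectors then have norm at most $c\eta_i$, so (5) gives

$$Q_i(y^i)\ge q_i(\nu^i)-c\eta_i\sigma_i\ge g(\mu)-c\eta_i\sigma_i.$$

For $j\neq i$ we have $|Q_j(y^j)|\le c\eta_j^2\le c\eta_i\eta_j$. Since $\eta_i\sigma_i\le\Theta$, inequality (7) follows. ∎

Condition (c) cannot in general be replaced by continuity. For example, let $D$ consist of the lines $\mu_2=0$ and $\mu_2=1$ in $R^2$, with $g=0$ on the first and $g=\mu_1^2$ on the second. Then $g$ is continuous on $D$, but (c) fails.

Klatte (1983) analyzed (1) by reducing it to a problem with a polyhedral constraint mapping. On a polyhedron of parameters, his hypothesis of upper semicontinuity is exactly what allows the reduction to be reversed.

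**Corollary 1.** *Let the graph of $\Gamma$ be a finite union of polyhedra, and let $h$ be a function on this graph which is quadratic on each of them. Let $\Lambda$ be a polyhedron such that $\min_z\{h(\mu,z)\mid z\in\Gamma(\mu)\}$ is solvable for all $\mu\in\Lambda$. Let $g$ and $G$ be its value function and optimal set mapping on $\Lambda$, extended by $+\infty$ and $\emptyset$. Then $(g,G)$ is representable if and only if $g$ is upper semicontinuous on $\Lambda$.*

**Proof**

Necessity follows from (c). For the converse, the problem over a single polyhedron of the graph yields a representable pair: introduce variables constrained to equal $1$ and $\mu$. For $\mu\in\Lambda$ each of these problems is infeasible or has a finite value. Collecting their descriptions (b), restricted to $\Lambda$, gives (b) for $(g,G)$.

By (b), $g$ is lower semicontinuous, and so it is continuous on $\Lambda$. On any segment in $\Lambda$ it is then continuous and composed of finitely many arcs of the $q_i$. The gradients of the $q_i$ grow at most linearly, which gives (c). ∎

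If the value function is not prescribed, no compatibility between the pieces of $G$ is needed.

**Theorem 2.** *A multifunction $G$ belongs to some representable pair if and only if $\operatorname{dom}G$ is polyhedral and the graph of $G$ is a finite union of sets*

$$\{(\mu,z)\in P_j\mid h(\mu)\le0\text{ for all }h\in H_j\}, \tag{8}$$

*where $P_j$ is a polyhedron and $H_j$ is a finite set of quadratic functions of $\mu$ alone.*

**Proof**

Let (a)–(c) hold. The hyperplanes defining the $D_i$ cut $D$ into finitely many relatively open cells $S$. Put $J(S)=\{j\mid S\subset D_j\}$. Then $g=\min_{j\in J(S)}q_j$ on $S$, and by continuity also on $\operatorname{cl}S$. The graph of $G$ is thus the union, over $i$ and $S$, of the sets

$$\{(\mu,z)\in P_i\mid\mu\in\operatorname{cl}S,\ q_i(\mu)\le q_j(\mu)\text{ for all }j\in J(S)\}.$$

Conversely, let the sets (8) be given and put $D=\operatorname{dom}G$. Let $r_j$ be the pointwise maximum of the functions in $H_j\cup\{0\}$. Define $g=-\sum_lr_l$ on $D$ and $g=-\infty$ elsewhere. Then (a) and (c) hold.

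The function $-\sum_{l\ne j}r_l$ is a minimum of finitely many quadratic functions $q_{jk}$, and on $D$ it equals $g+r_j$. Write $P_j\cap(D\times R^s)$ as a finite union of polyhedra, and pair each of them with each $q_{jk}$. Every $\mu\in D$ lies in the projection of some $P_j$ with $r_j(\mu)=0$. The least available value at $\mu$ is therefore $g(\mu)$, and it is attained exactly for such $j$. This is (b). ∎

In particular every polyhedral set is the inverse image of some $\operatorname{dom}\psi$ under an affine map. This is a converse of (K1).

## 3. APPLICATION TO QUADRATIC MAX-MIN PROBLEMS

We turn to the parametric problem

$$\max_y\{q(\mu,y)+\phi(p(\mu,y),b(\mu,y))\mid(\mu,y)\in Y\},\qquad\mu\in\Lambda. \tag{9}$$

Here $q$ is quadratic, $p$ and $b$ are affine, and $Y$ is a polytope with projection $\Lambda\neq\emptyset$. In this section $M(b(\mu,y))$ is assumed to be nonempty and bounded on $Y$. Thus (9) is the general max-min problem with a quadratic objective and linear constraints of this kind. We say that (9) *generates* $(g,G)$ if $g(\mu)$ is its value and $G(\mu)$ is the image of its set of maximizers under a fixed linear map.

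Klatte's rectangle produces one hyperbola. We first show that a polygon can produce any number of them. Vertices placed along a conic are also the basis of the NP-hardness proof of Pardalos and Vavasis (1991).

**Lemma 1.** *Let $\alpha_i,\beta_i$ $(i=1,\dots,N)$ be affine functions with values in $[\frac12,2]$ on a set $Z$. There are a matrix $A$ with two columns and an affine map $b$ such that, for $y\in Z$, the set $M(b(y))$ is nonempty and bounded and*

$$\min\{x_1x_2\mid x\in M(b(y))\}=\min_i\alpha_i(y)\beta_i(y).$$

*For rational data, $A$ and $b$ can be computed in polynomial time.*

**Proof**

Put $T=120$, $u_i=T^{-i}x_1$ and $v_i=T^ix_2$. The constraints are

$$Tx_2\le x_1\le T^{2N+1}x_2,\qquad x_1\le2T^N,$$

together with, for every $i$,

$$(u_i-\alpha_i)+24(v_i-\beta_i)\ge0,\qquad24(u_i-\alpha_i)+(v_i-\beta_i)\ge0. \tag{10}$$

They define a bounded subset of the nonnegative quadrant.

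The point $(T^j\alpha_j,T^{-j}\beta_j)$ satisfies the first three constraints, and it satisfies (10) with equality for $i=j$. For $i\ne j$ one of $u_i,v_i$ is at least $60$ and the other is positive, so (10) holds again. The minimum is therefore at most $\min_j\alpha_j\beta_j$.

Let $x$ be feasible. For some $i$ we have $v_i/T\le u_i\le Tv_i$, and we drop this index. If $u\ge\alpha$ and $v\ge\beta$, then $x_1x_2=uv\ge\alpha\beta$. Otherwise we may assume by symmetry that $v<\beta$. Then

$$120v\ge u\ge\alpha+24(\beta-v).$$

Hence $v\ge\beta/6\ge1/12$, and

$$uv-\alpha\beta\ge(\beta-v)(24v-\alpha)\ge0.\qquad∎$$

We always include the pair $\alpha_1=\beta_1=1$, and define

$$\Pi(y)=1+\sum_i\alpha_i(y)\beta_i(y)-(N+1)\min\{x_1x_2\mid x\in M(b(y))\}.$$

With $e_i=\alpha_i\beta_i-1$ and $e=\min_ie_i\le0$ we have $\Pi=\sum_i(e_i-e)-e$. It follows that on $Z$

$$\Pi\ge\max_i|e_i|,\qquad\text{and }\Pi=0\text{ if all }e_i=0. \tag{11}$$

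To use $\Pi$ as an exact penalty we need equations $\alpha_i\beta_i=1$ with a linear error bound. The expression of squares through inversions follows Abrahamsen, Adamaszek and Miltzow (2022).

**Lemma 2.** *Let $E$ be a nonempty compact semialgebraic set. There are a polytope $Z$, a linear map $\lambda$, affine functions $\alpha_i,\beta_i:Z\to[\frac12,2]$ and a constant $\kappa$ such that*

$$E=\lambda\{y\in Z\mid\alpha_i(y)\beta_i(y)=1\text{ for all }i\},$$
$$\operatorname{dist}(\lambda y,E)\le\kappa\max_i|\alpha_i(y)\beta_i(y)-1|\qquad(y\in Z).$$

**Proof**

A closed semialgebraic set is a finite union of sets $\{h_1\ge0,\dots,h_k\ge0\}$ with polynomials $h_j$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Introducing square roots of the $h_j$, we write $E$ as a finite union of projections of compact real algebraic sets.

We use resolution of singularities (Hironaka, 1964) in the following form. For every irreducible compact real algebraic set $X$ there are a compact nonsingular real algebraic set $\tilde X$ and a regular map $\tilde X\to X$ whose image contains $X$ outside an algebraic subset of smaller dimension.

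By induction on dimension, $E$ is a finite union of regular images of compact nonsingular algebraic sets. Replace these sets by the graphs of the maps, and make them disjoint by means of an extra coordinate. Then $E$ is a linear image of a single compact algebraic set $W$. Near each of its points, $W$ is the zero set of polynomials that vanish on $W$ and have independent gradients.

Let $F_1,\dots,F_k$ generate the ideal of $W$, and let $B$ be a cube containing $W$. The implicit function theorem and compactness give

$$\operatorname{dist}(\xi,W)\le c\max_l|F_l(\xi)|\qquad(\xi\in B). \tag{12}$$

Every product is a difference of two squares. Hence there is a finite recursion

$$w_j=\ell_j(\xi,w_1,\dots,w_{j-1})^2$$

with affine $\ell_j$, such that $F_l(\xi)=\tilde F_l(\xi,w)$ with affine $\tilde F_l$. After rescaling $\ell_1,\ell_2,\dots$ in turn, we may assume that $|\ell_j|\le\frac12$ throughout the recursion for all $\xi\in B$.

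Let $Z$ be the polytope of all $y=(\xi,w,a,a')$ with

$$\xi\in B,\quad|\ell_j|\le\tfrac12,\quad0\le w_j\le\tfrac14,\quad a_j,a_j'\in[\tfrac12,2],\quad\tilde F_l(\xi,w)=0.$$

Take the equations

$$a_j(1-\ell_j)=1,\qquad a_j'(1+\ell_j)=1,\qquad\tfrac12(a_j+a_j')(1-w_j)=1.$$

All their factors lie in $[\frac12,2]$ on $Z$, and each $\xi\in W$ extends to a solution in $Z$.

Suppose the residuals at $y\in Z$ are at most $\varepsilon$. Then $\frac12(a_j+a_j')=(1-\ell_j^2)^{-1}+O(\varepsilon)$, and so $w_j=\ell_j^2+O(\varepsilon)$, uniformly on $Z$. By induction on $j$, the vector $w$ is within $O(\varepsilon)$ of the result of the exact recursion. Thus $F_l(\xi)=O(\varepsilon)$, and (12) gives $\operatorname{dist}(\xi,W)=O(\varepsilon)$. It remains to let $\lambda y$ be the image of $\xi$ under the linear map that takes $W$ onto $E$. ∎

**Theorem 3.** *Let $\Lambda$ be a nonempty polytope, and let $n$ be the number of inner variables in (9).*

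*(i) If $n=1$ and (9) generates $(g,G)$, then $(-g,G)$, extended by $+\infty$ and $\emptyset$, is representable. In particular $G$ is locally upper Lipschitzian.*

*(ii) For each $n\ge2$, a pair $(g,G)$ on $\Lambda$ is generated by some problem (9) if and only if $g$ is Lipschitzian and semialgebraic, $\operatorname{dom}G=\Lambda$, and the graph of $G$ is compact and semialgebraic. The inner objective can always be taken to be $x_1x_2$.*

**Proof**

For any $n$, the objective of (9) is Lipschitzian on $Y$ by (K2). The sections of $Y$ depend on $\mu\in\Lambda$ in a Lipschitzian way in the Hausdorff metric (Walkup and Wets, 1969). Hence $g$ is Lipschitzian, and $G$ has nonempty values and a compact graph. Both are semialgebraic by the Tarski–Seidenberg theorem.

Let $n=1$. The inner feasible set is an interval $[l,u]$, and $Y$ is a finite union of polytopes on which $l$ and $u$ are affine. If $C>0$, the inner minimizer is the median of $l$, $-p/C$ and $u$. If $C\le0$, an endpoint is optimal, and the sign of $\frac12C(l+u)+p$ tells us which one. After a further subdivision of $Y$, an inner minimizer is affine on each piece, so the objective of (9) is quadratic there. Corollary 1 gives (i).

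Now let $(g,G)$ have the properties in (ii), and let $L$ be a Lipschitz constant of $g$. Apply Lemma 2 to

$$E=\{(\mu,z,g(\mu))\mid\mu\in\Lambda,\ z\in G(\mu)\},$$

and write $\lambda y=(\nu(y),z(y),t(y))$. The polytope

$$Y=\{(\mu,y)\in\Lambda\times Z\mid\nu(y)=\mu\}$$

projects onto $\Lambda$. On it we maximize

$$t(y)-\rho\,\Pi(y),\qquad\rho=(L+1)\kappa+1.$$

This is of the form (9), because the factor $\rho(N+1)$ in front of the inner minimum can be absorbed by multiplying $b(y)$ by its square root. If $n>2$, the remaining inner variables are fixed at zero.

Let $(\mu,y)\in Y$. By Lemma 2 and (11), some point $(\mu',z',g(\mu'))\in E$ lies within $\kappa\Pi(y)$ of $\lambda y$. Hence $t(y)\le g(\mu)+(L+1)\kappa\Pi(y)$, that is,

$$t(y)-\rho\,\Pi(y)\le g(\mu)-\Pi(y).$$

The value $g(\mu)$ can be reached only if $\Pi(y)=0$, and then $\lambda y\in E$ and $z(y)\in G(\mu)$. Conversely, for $z\in G(\mu)$ the point $(\mu,z,g(\mu))$ equals $\lambda y$ for some $y\in Z$ with $\Pi(y)=0$. So the problem generates $(g,G)$. ∎

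For example, $G(\mu)=\{\mu^{1/k}\}$ on $[0,1]$ occurs for every $k$. No common Hölder exponent therefore exists for max-min problems with two inner variables. The theorem gives no bound on the number of outer variables.

## 4. APPLICATION TO THE COMPLEXITY OF TWO-LEVEL PROBLEMS

All data are now rational and encoded in binary. We consider three decision problems, in which the polyhedra may be unbounded.

**(A)** *Bilevel feasibility.* Given (1), affine maps $p,b$ and a polyhedron $Y$, is there $(y,x)\in Y$ with $x\in\psi(p(y),b(y))$?

**(B)** *Max-min value.* Given (1), affine maps $p,b$, a quadratic function $q$ and a polyhedron $Y$, is there $y\in Y$ with $q(y)+\phi(p(y),b(y))\ge0$?

**(C)** *Equilibrium.* Each of two players chooses a point of a given polyhedron and minimizes a quadratic function of both choices. Is there a Nash equilibrium in pure strategies?

The class $\exists\mathbb R$ consists of the languages reducible in polynomial time to the truth of existential sentences over the reals (cf. Schaefer and Štefankovič, 2017). By Abrahamsen, Adamaszek and Miltzow (2022), it is $\exists\mathbb R$-complete to decide whether a system of equations of the types

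$$\xi_i-1=0,\qquad\xi_i+\xi_j-\xi_k=0,\qquad\xi_i\xi_j-1=0 \tag{13}$$

has a solution in $[\frac12,2]^d$.

We say that a language $\mathcal L$ belongs to $\exists\mathbb R^{\mathrm{NP}}$ if there are $\mathcal L_1\in\exists\mathbb R$ and $\mathcal L_2\in\mathrm{coNP}$ such that

$$w\in\mathcal L\iff(w,s)\in\mathcal L_1\cap\mathcal L_2\text{ for some binary string }s \tag{14}$$

of a prescribed length polynomial in $|w|$. This is $\exists\mathbb R$ with binary queries to an NP oracle: the string $s$ records the queries and answers, and $\mathcal L_2$ checks the negative answers. The class contains both $\exists\mathbb R$ and $\Sigma_2^p$.

The condition $\phi(p,b)\ge c$ involves a universal real quantifier. We remove it by treating the quadrics of Section 2 as hyperplanes in a space of monomials. The idea of replacing a real point by a rational description of its cell in an exponentially large arrangement comes from Meyer auf der Heide (1984) and Fournier and Koiran (2000).

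Let $v(p,b,c)$ denote the vector of all monomials of degree at most two in $(p,b,c)$.

**Lemma 3.** *There is a notion of validity for lists of rational vectors, relative to $(C,A)$, with the following properties.*

*(i) Validity is a coNP property of $(C,A)$ and the list.*

*(ii) If $v(p,b,c)$ is a combination with strictly positive coefficients of the members of a valid list, then $\phi(p,b)\ge c$.*

*(iii) For all real $(p,b,c)$ with $\phi(p,b)\ge c$ there is such a list, of size bounded by a fixed polynomial in the size of $(C,A)$.*

**Proof**

Add the constraints $-T\le x_j\le T$ to (1). For each index set $I$ of the enlarged system for which (3) has a nonsingular matrix, let $x_I(p,b,T)$ be the solution. It is a linear function with coefficients of polynomial size.

If the enlarged problem is feasible, some $x_I$ solves it (cf. Vavasis, 1990). To see this, take a minimizer in a face of least dimension. The matrix $C$ is positive semidefinite on the directions of that face. It is in fact definite there, since otherwise $f$ would be constant along a line leading to a smaller face. Any maximal independent set of active rows then serves as $I$.

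Call $I$ *violating* if, for all large $T$, the point $x_I$ is feasible for the enlarged system and $f(x_I,p)<c$. The slacks at $x_I$ and the difference $f(x_I,p)-c$ are polynomials in $T$, so their signs are eventually constant. Hence $\phi(p,b)<c$ if and only if some $I$ is violating.

The coefficients of these polynomials are linear forms in $v(p,b,c)$. For given $I$ the forms can be computed in polynomial time, and their signs decide whether $I$ is violating. We use the same sign rule to define when $I$ is violating at an arbitrary vector $v$, which need not be a vector of monomials.

Call a list *valid* if no $I$ is violating at any strictly positive combination of its members. Property (ii) is immediate. To verify that a list is not valid, guess $I$ and the signs of its forms, and solve a system of linear equations and strict inequalities. This proves (i).

For (iii), put $\bar v=v(p,b,c)$. Consider the forms belonging to all $I$, together with the coordinate functions. Let $K$ be the set of all $v$ such that, for each of these forms $\ell$,

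$$\ell(v)\ge0\ \text{ if }\ell(\bar v)\ge0,\qquad\ell(v)\le0\ \text{ if }\ell(\bar v)\le0.$$

This is a pointed polyhedral convex cone containing $\bar v\ne0$. By Carathéodory's theorem, $\bar v$ is a strictly positive combination of at most $\dim K$ generators of extreme rays. By Cramer's rule these can be chosen integral and of polynomial size, although $K$ is described by exponentially many inequalities.

No form takes opposite signs on two of the generators. Each form therefore has the same sign at every strictly positive combination as it has at $\bar v$. Since no $I$ is violating at $\bar v$, the list is valid. ∎

**Theorem 4.** *Problems (A), (B) and (C) are $\exists\mathbb R^{\mathrm{NP}}$-complete. They remain so if the inner feasible set in (A), both feasible sets in (B), and both strategy sets in (C) are boxes that do not depend on the other variables.*

**Proof**

*Membership.* The relation $x\in\psi(p,b)$ means that $Ax\le b$ and $\phi(p,b)\ge f(x,p)$. Each of the three problems thus asks for a real vector satisfying explicit polynomial conditions and at most two conditions $\phi(p,b)\ge c$.

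Let $s$ encode one list for each of the latter conditions, and let $\mathcal L_2$ assert that the lists are valid. Let $\mathcal L_1$ assert the existential sentence obtained by replacing each condition $\phi(p,b)\ge c$ by the requirement that $v(p,b,c)$ be a strictly positive combination of its list. Lemma 3 gives (14).

*Hardness.* Let $\mathcal L$ satisfy (14), and fix $w$. The question whether $(w,s)\in\mathcal L_1$ reduces to a system (13), and by padding we may take $d$ independent of $s$. Let $e_1,\dots,e_N$ be all possible left-hand sides in (13). A system is then coded by a vector $\sigma\in\{0,1\}^N$.

Call a binary vector $a=(\sigma,s)$ *good* if $(w,s)\in\mathcal L_2$ and $\sigma$ codes the system belonging to $(w,s)$. Otherwise call it *bad*. Then $w\in\mathcal L$ if and only if there are a good $a$ and $\xi\in[\frac12,2]^d$ with $\sigma_ie_i(\xi)=0$ for all $i$.

Badness is an NP property. We can therefore construct a circuit of AND and NOT gates, with input $a$ and further inputs, which can output $1$ exactly when $a$ is bad. Let the vector $t$ consist of the further inputs and one variable for each gate, with $t_0$ belonging to the output gate. To an AND gate with distinct inputs $j,k$ and output $o$, and to a NOT gate with input $j$ and output $o$, assign respectively

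$$jk-2(j+k)o+3o,\qquad2jo-j-o+1.$$

At binary points these polynomials vanish if the gate is evaluated correctly, and are at least $1$ otherwise. Their sum $H(a,t)$ is affine in each variable separately. For binary $a$, the minimum of $H(a,t)-t_0$ over the unit cube is thus $-1$ if $a$ is bad and $0$ if $a$ is good.

Next we encode the equations. For $\kappa\in\{0,1\}$ and $\ell\in[0,4]$,

$$-\kappa\ell^2=\min_{0\le z\le4}\big(z^2-2z\ell+8(1-\kappa)z\big),$$
$$\kappa\ell^2=\min_{0\le z\le4}\big((z-\ell)^2+8\kappa z\big).$$

Also $2\xi_i\xi_j=(\xi_i+\xi_j)^2-\xi_i^2-\xi_j^2$. Hence there are quadratic functions $E_i^\pm(\kappa,\xi,z)$, affine in $\kappa$, whose minimum over $z$ in a box is $\pm\kappa e_i(\xi)$ for $\kappa\in\{0,1\}$. Put

$$F(a,\xi,x)=H(a,t)-t_0+\sum_{i,\pm}\Big(E_i^\pm(\kappa_i^\pm,\xi,z_i^\pm)+4(1-\sigma_i)\kappa_i^\pm\Big).$$

Here $x=(t,\kappa,z)$ ranges over a box $X$, with the entries of $t$ and $\kappa$ in $[0,1]$.

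The function $F$ is quadratic. It is affine in each entry of $t$ and $\kappa$, so these entries may be taken binary when minimizing. Since $|e_i|<4$, we obtain for binary $a$

$$\Phi(a,\xi):=\min_{x\in X}F(a,\xi,x)=-\sum_i\sigma_i|e_i(\xi)|-\begin{cases}1&\text{if }a\text{ is bad},\\0&\text{if }a\text{ is good}.\end{cases}$$

Thus $w\in\mathcal L$ if and only if $\Phi(a,\xi)=0$ for some binary $a$ and some $\xi$.

Let $\theta(x)=t_0+\sum_{i,\pm}\kappa_i^\pm$, and let $a$ be binary. If $\theta(x)=0$, then $F(a,\xi,x)\ge0$. If $\Phi(a,\xi)=0$, then a correct evaluation of the circuit, together with $\kappa=0$ and an optimal $z$, is a minimizer with $\theta=0$. Therefore

$$\Phi(a,\xi)=0\iff\theta(x)=0\text{ for some minimizer }x\text{ of }F(a,\xi,\cdot). \tag{15}$$

From now on $a$ ranges over the unit cube. Put $J(a)=\sum_ja_j(1-a_j)$.

For (A), let the inner problem minimize $F(a,\xi,x)+J(a')$ over $x\in X$ and $a'$ in the unit cube. Let $Y$ require $a=a'$, $\theta(x)=0$ and $\xi\in[\frac12,2]^d$. The optimal vectors $a'$ are exactly the binary ones, so (15) proves the reduction.

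For (B), let $\rho$ be a positive bound for all $|\partial F/\partial a_j|$ on the boxes, and use the objective $F-2\rho J(a)$. Rounding $a$ to a nearest binary vector moves it by at most $2J(a)$ in the sum norm, and so does not decrease this objective. The max-min value is therefore the maximum of $\Phi$ over binary $a$ and all $\xi$.

For (C), introduce $u,u'\in[0,1]$. The first player chooses $(a,\xi,u)$ and minimizes

$$J(a)+u(1-u)+u\big((2N+2)u'-\theta(x)\big).$$

The second chooses $(x,u')$ and minimizes $F(a,\xi,x)+(u'-u)^2$. In an equilibrium $a$ and $u$ are binary, $u'=u$, and $x$ minimizes $F(a,\xi,\cdot)$. Since $\theta\le2N+1$, the choice $u=1$ is not a best reply to $u'=1$. The choice $u=0$ is a best reply to $u'=0$ exactly when $\theta(x)=0$. By (15), an equilibrium exists if and only if $w\in\mathcal L$. ∎

It follows from (14) and Theorem 4 that these problems lie in $\Sigma_2^p$ if and only if $\exists\mathbb R\subset\Sigma_2^p$. Likewise, they reduce in polynomial time to single-level polynomial feasibility problems if and only if $\mathrm{coNP}\subset\exists\mathbb R$.

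We close with the case of a fixed number $n$ of inner variables, for which linear bilevel programs are polynomially solvable (Deng, 1998).

**Theorem 5.** *For fixed $n$, problems (A) and (B) belong to $\exists\mathbb R$. Problem (B) is $\exists\mathbb R$-complete for every fixed $n\ge2$, and problem (A) is $\exists\mathbb R$-complete for every fixed $n\ge3$.*

**Proof**

In the proof of Lemma 3 only sets $I$ with at most $n$ elements occur. For fixed $n$, the statement that none of them is violating is a quantifier-free formula of polynomial size. This gives membership.

Let a system (13) be given. For (B), let $Y$ consist of the points of $[\frac12,2]^d$ that satisfy its linear equations. Apply Lemma 1 to the pair $(1,1)$ and to the pairs $(\xi_i,\xi_j)$ in its remaining equations, and take the objective $-\Pi/(N+1)$. By (11), this objective is nonnegative somewhere on $Y$ exactly when the system is solvable.

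For (A), let $k_1=0$, and let $k_2,\dots,k_N$ be the left-hand sides of the system and their negatives. Write

$$k_i=\gamma_i-u_i^2+v_i^2,$$

where $\gamma_i,u_i,v_i$ are affine in $\xi$, have absolute value at most $4$ on $[\frac12,2]^d$, and vanish for $i=1$. Put $T=96$ and

$$X_i=x_1-iT,\qquad Z_i=x_3-2iTx_1+i^2T^2.$$

The inner objective is $x_3-x_1^2+x_2^2$, which equals $Z_i-X_i^2+x_2^2$ for every $i$. The inner constraints are

$$\tfrac12T\le x_1\le(N+\tfrac12)T,\qquad Z_i\ge\gamma_i+72\big(|X_i-u_i|+|x_2-v_i|\big)\quad(i=1,\dots,N).$$

They can be written as $Ax\le b(\xi)$ with $b$ affine.

A feasible point has $|X_i|\le48$ for some $i$. Since

$$X_i^2-u_i^2\le52|X_i-u_i|,\qquad v_i^2-x_2^2\le8|x_2-v_i|,$$

its value is at least $k_i$.

Conversely, the point $x^j$ with $(X_j,x_2,Z_j)=(u_j,v_j,\gamma_j)$ has value $k_j$ and is feasible. Indeed, for $i\ne j$ and $h=(j-i)T$ we have $|h|\ge96$, $X_i=u_j+h$ and

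$$Z_i=\gamma_j+2hu_j+h^2\ge h^2-8|h|-4\ge4+72(|h|+16).$$

The inner optimal value is therefore $\min_ik_i(\xi)$. The point $x^1=(T,0,T^2)$ has value $0$, so it is optimal exactly when $\xi$ solves the system. Take $Y=[\frac12,2]^d\times\{x^1\}$. In both reductions, any further inner variables are fixed at zero. ∎

For $n=1$, under the assumptions of Section 3, the subdivision in the proof of Theorem 3(i) has polynomially many pieces. Problem (B) is then in NP by Vavasis (1990). The complexity of (A) for $n=2$ is not settled here.

## REFERENCES

Abrahamsen, M., A. Adamaszek and T. Miltzow (2022). The art gallery problem is $\exists\mathbb R$-complete. *J. ACM*, Vol. 69, Article 4.

Balas, E. (1985). Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods*, Vol. 6, pp. 466–486.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer, Berlin.

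Bolte, J., Q.-T. Le, E. Pauwels and S. Vaiter (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

Carvalho, M., G. Dragotto, F. Feijoo, A. Lodi and S. Sankaranarayanan (2019). When Nash meets Stackelberg. arXiv:1910.06452.

Deng, X. (1998). Complexity issues in bilevel linear programming. In *Multilevel Optimization: Algorithms and Applications*, Kluwer, Dordrecht, pp. 149–164.

Fournier, H. and P. Koiran (2000). Lower bounds are not easier over the reals: inside PH. *Lecture Notes in Computer Science*, Vol. 1853, pp. 832–843.

Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, Vol. 3, pp. 95–110.

Hempel, A.B., P.J. Goulart and J. Lygeros (2015). Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control*, Vol. 60, pp. 1064–1069.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Ann. of Math.*, Vol. 79, pp. 109–326.

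Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Standards*, Vol. 49, pp. 263–265.

Klatte, D. (1983). On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity. Working Paper WP-83-121, IIASA, Laxenburg.

Klatte, D. (2025). Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping. Preprint, Optimization Online.

Lee, G.M., N.N. Tam and N.D. Yen (2005). On the optimal value function of a linearly perturbed quadratic program. *J. Global Optim.*, Vol. 32, pp. 119–134.

Meyer auf der Heide, F. (1984). A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM*, Vol. 31, pp. 668–676.

Pardalos, P.M. and S.A. Vavasis (1991). Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, Vol. 1, pp. 15–22.

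Raghavachari, M. (1969). On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, Vol. 17, pp. 680–684.

Robinson, S.M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, Vol. 14, pp. 206–214.

Schaefer, M. and D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, Vol. 60, pp. 172–193.

Sugishita, N. and M. Carvalho (2026). Decision problems in multilevel linear programming. arXiv:2605.04929.

Vavasis, S.A. (1990). Quadratic programming is in NP. *Inform. Process. Lett.*, Vol. 36, pp. 73–77.

Walkup, D. and R. Wets (1969). A Lipschitzian characterization of convex polyhedra. *Proc. Amer. Math. Soc.*, Vol. 23, pp. 167–173.
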